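# The Limits of Bootstrap Debiasing in Sketched Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Schäfer debias sketched ridge regression by iterative bootstrap and by linear aggregation, and obtain the same bound for both methods at every fixed order. We show that the methods separate when the order grows. For a Gaussian sketch with $s$ rows, a matrix with $r$ columns and $m$ solves, the worst-case bias of the bootstrap is $(\Theta(m(r+m)/s))^m$ while the base is small, and it diverges exponentially as $m\to\infty$. For $\sqrt s\le r\ll s$ its minimum is $e^{-\Theta(s/r)}$, and no reweighting of the bootstrap chain improves this order. We find the exact exponent in the proportional regime with large oversampling, where a matrix with orthonormal columns is a worst case. Linear aggregation has bias at most $(C(r+m)/s)^m$. A bias of $\varepsilon\ge e^{-r}$ therefore costs $\Theta(r\log(1/\varepsilon))$ rows with the bootstrap and $O(r)$ rows with aggregation.

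## 1 Introduction

Ridge regression with a tall matrix $A\in\mathbb R^{n\times r}$ asks for $x^*=(A^\top A+\gamma I)^{-1}A^\top b$. Sketching lowers the cost by replacing $A$ with $SA$, where $S$ is random and has $s\ll n$ rows. The resulting solution is biased, and this bias limits what averaging over independent sketches can achieve.

Liu and Schäfer [1] study two corrections, each a linear combination of $m$ sketched solutions. The iterative bootstrap repeatedly resamples the sketch. Linear aggregation extrapolates across sketch sizes. For Gaussian sketches they bound the bias of both by a multiple of $(r/s)^{(m+1)/2}$, with a constant depending on $m$, $\|A\|$, $\|b\|$ and $\gamma$.

This work asks how small the bias becomes when $m$ is chosen as well as possible, and whether the answer is the same for both methods.

### 1.1 Motivation

One attraction of resampling is that more solves can substitute for a larger sketch. Bounds at fixed $m$ cannot tell how far this substitution goes.

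Two facts suggest that it should go on indefinitely. First, for $\gamma=0$ the inverse Wishart mean shows that the bootstrapped Hessian sketch has relative bias exactly $((r+1)/(s-r-1))^m$. This tends to zero whenever $s>2r+2$. Second, for $\gamma>0$ an unbiased estimator exists. If $G$ has independent $\mathcal N(0,1/s)$ entries, the same formula shows that
$$\tfrac{s-r-1}{s}\big[(SA+\sqrt\gamma G)^\top(SA+\sqrt\gamma G)\big]^{-1}A^\top b$$
has mean $x^*$.

We show that the bootstrap nevertheless has a bias floor. By the two facts above, the floor is caused by the ridge term and is specific to the method.

### 1.2 Related work

Wang, Gittens and Mahoney [2] analyzed averaging for sketched ridge regression. Dereziński et al. [3] and Romanov, Zhang and Pilanci [4] reduce its bias by changing the sketch distribution or the regularization parameter. Narahara, Kawashima and Kanamori [5] use the bootstrap to estimate its error.

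In fixed dimension each bootstrap iteration gains a factor $1/s$ [6]. For covariance functionals in growing dimension, the bounds of Koltchinskii and Zhilova [7] and Koltchinskii [8] gain $\sqrt{r/s}$ per order, with the order fixed.

Two works on large depth are closest to ours. Jiao and Han [9] showed that the binomial bootstrap tends to Lagrange interpolation and inherits its instability. Schäfer [10] interpreted the empirical bootstrap as an iterative linear solver, proved convergence results for moment polynomials and band-limited functionals, and gave a modified iteration that is exact on moment polynomials. To our knowledge, neither the sharp dependence on depth nor a lower bound for all modified iterations was known for the Gaussian covariance bootstrap.

We borrow several tools. Polynomial iterations stagnate when the spectrum surrounds the origin, a standard principle for Krylov methods [11]. Bounding expansion coefficients through values at another parameter is in the spirit of [12]. The limiting spectrum of a product of Wishart matrices is known [13], and the contour treatment of high-order differences is the Nörlund–Rice method [14].

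### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,C$ denote positive absolute constants whose values may change. We put $p(v)=1/(1+e^v)$. All theorems assume $s\ge 2r+2$.

### 1.4 Outline and contributions

1. Section 2 expresses the bias through a polynomial in the resampling step.
2. Section 3 gives the sharp order of the bootstrap bias, its divergence, a floor for every reweighting, and the exact exponent.
3. Section 4 shows that linear aggregation passes this floor.

All proofs are in the appendices.

## 2 The Bootstrap as a Polynomial Iteration

### 2.1 Sketched solutions and the bootstrap chain

Let $A$ have full column rank and let $S$ have independent $\mathcal N(0,1/s)$ entries. The classic and Hessian sketch solutions are
$$\hat x_c(S)=(A^\top S^\top SA+\gamma I)^{-1}A^\top S^\top Sb,\qquad \hat x_h(S)=(A^\top S^\top SA+\gamma I)^{-1}A^\top b .$$
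**Every theorem below holds for each of them**, and $\hat x$ denotes either.

The parametric bootstrap analyzed in [1] can be realized by sketching the sketch. Put $S_1=S$ and $S_{j+1}=G_jS_j$, with independent $s\times s$ Gaussian sketches $G_j$. For real weights $C_1,\dots,C_m$ define
$$\hat x_P=\sum_{j=1}^m C_j\,\hat x(S_j),\qquad P(w)=1-\sum_{j=1}^m C_jw^j=\sum_{j=0}^mP_jw^j .$$
The $k$-step bootstrap is $P(w)=(1-w)^m$ with $m=k+1$. Damped and accelerated iterations correspond to other polynomials with $P(0)=1$.

We measure the bias of an estimator $\tilde x$ by
$$\operatorname{Bias}(\tilde x)=\sup_{n,\,A,\,b\ne0,\,\gamma>0}\frac{\|A(\mathbb E\tilde x-x^*)\|}{\|b\|},$$
and write $B_m(r,s)$ for its value when $P(w)=(1-w)^m$.

### 2.2 Reduction to a resolvent

Let $A=U\Lambda V^\top$ be the compact SVD. Put $Z=\gamma\Lambda^{-2}$, $W_0=I$ and $W_j=U^\top S_j^\top S_jU$. Given the past, $W_{j+1}$ is the sample second-moment matrix of $s$ draws from $\mathcal N(0,W_j)$.

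As observed in [1], the part of $b$ orthogonal to the range of $A$ contributes nothing to the mean, because its sketch is centered and independent of $SU$. Hence $A\,\mathbb E\hat x(S_j)=U\,\mathbb EF(W_j)\,U^\top b$, where
$$F_h(W)=(W+Z)^{-1},\qquad F_c(W)=I-(W+Z)^{-1}Z .$$
Therefore
$$\operatorname{Bias}(\hat x_P)=\sup_Z\Big\|\sum_{j}P_j\,\mathbb EF(W_j)\Big\|, \tag{1}$$
where $Z$ ranges over positive diagonal matrices. The law of $W_j$ is orthogonally invariant, so these expectations are diagonal.

## 3 Iterative Bootstrap at Large Depth

We begin with finite-sample bounds that track the depth.

**Theorem 3.1.** *(i) If $m(r+m)\le cs$, then*
$$\Big(c\,\frac{m(r+m)}{s}\Big)^m\le B_m(r,s)\le\Big(C\,\frac{m(r+m)}{s}\Big)^m .$$
*(ii) For every $r$ and $s$, $\liminf_{m\to\infty}B_m(r,s)^{1/m}>1$. If $r\ge\sqrt s$, then $B_m(r,s)\ge\exp(cm-Cs/r)$ for all $m$.*

The upper bound also holds for $\sqrt\gamma\,\|\mathbb E\hat x_P-x^*\|/\|b\|$. It thus raises the exponent in [1, Theorem 3.1] from $(m+1)/2$ to $m$ and removes the dependence on $\|A\|$. The lower bound shows that the factor $m^m$ is necessary.

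One might hope to repair the divergence by choosing better weights. The next theorem limits what any choice can do.

**Theorem 3.2.** *For every real polynomial $P$ with $P(0)=1$, of any degree and with coefficients of any size,*
$$\operatorname{Bias}(\hat x_P)\ge\exp\big(-C\min\{s/r,\ s^{2/3}\}\big).$$
*If $\sqrt s\ll r\ll s$, the right side can be replaced by $\exp\big(-(\pi^2/2+o(1))\,s/r\big)$.*

The mechanism is as follows. In the weakest direction of an ill-conditioned matrix, each resampling shifts the effective value of $\log\gamma$ by about $r/s$. It therefore multiplies frequency $t$ in $\log\gamma$ by about $e^{-irt/s}$. As $t$ ranges over $|t|\le\pi s/r$, this multiplier encircles the origin, so $P$ cannot be small along the whole curve. The ridge filter has weight at least of order $e^{-\pi|t|}$ at each of these frequencies.

For the standard bootstrap, ill-conditioning is not needed, and the exponent can be found exactly. Define
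$$R(\theta)=\sup_{0<\eta<\pi}\frac{\eta\sin\eta}{\cos^2\frac{\eta-\theta}{2}}\quad(0\le\theta\le\pi),\qquad \Omega=\{z\in\mathbb C:\ |z|<R(|\arg z|)\}.$$
The open set $\Omega$ meets the real axis in $(-4,\infty)$. For $\mu>0$ put
$$\Psi_\mu(z)=\int_0^\mu\log\frac{x}{|z-x|}\,dx,\qquad \Phi(\mu)=\max_{z\notin\Omega}\Psi_\mu(z).$$

**Theorem 3.3.** *Let $m=m(\rho)$ satisfy $\rho m\to\mu\in(0,\infty)$ as $\rho\to0$. Then*
$$\lim_{\rho\to0}\ \lim_{s\to\infty}\ \rho\log B_m(\lfloor\rho s\rfloor,s)=\Phi(\mu),$$
*where the inner limit may be read as either $\limsup$ or $\liminf$. The same exponent is attained by matrices with orthonormal columns, with $\gamma=\gamma(\rho)$ converging to a positive constant. Moreover,*
$$\lim_{\rho\to0}\ \lim_{s\to\infty}\ \rho\log\min_{m\ge1} B_m(\lfloor\rho s\rfloor,s)=\min_{\mu>0}\Phi(\mu)<0 .$$

Numerical evaluation, which the proofs do not use, gives $\min\Phi\approx-2.38$ at $\mu\approx3.2$, with $\gamma\approx0.05$. In this limit the best depth is about $3.2\,s/r$, and it leaves a bias of about $e^{-2.38\,s/r}$. Since $\pi^2/2\approx4.93$, reweighting can improve the exponent by little more than a factor of two.

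## 4 Passing the Floor via Linear Aggregation

Take Gaussian sketches of distinct sizes $s_1,\dots,s_m\in[s/2,s]$, with solutions $\hat x_1,\dots,\hat x_m$. The aggregated estimator of [1] is
$$\hat T_m=\sum_{j=1}^mC_j\hat x_j,\qquad C_j=\prod_{i\ne j}\frac{s_j}{s_j-s_i}.$$
Its weights satisfy $\sum_jC_j=1$ and $\sum_jC_js_j^{-d}=0$ for $1\le d<m$.

**Theorem 4.1.** *If $r+m\le cs$, then*
$$\operatorname{Bias}(\hat T_m)\le\Big(\sum_j|C_j|\Big)\Big(C\,\frac{r+m}{s}\Big)^m .$$
*For $s_j=s-(j-1)\lfloor s/(2m)\rfloor$, one has $\sum_j|C_j|\le(8e)^m$.*

The factor $m^m$ is absent. Once $s\ge Cr$, taking $m$ proportional to $s$ gives bias $e^{-cs}$. Taking $m=\lceil\log(1/\varepsilon)\rceil$ in Theorems 3.1 and 4.1, and using Theorem 3.2 for the lower bound, gives the following comparison.

**Corollary 4.2.** *Let $e^{-r}\le\varepsilon\le1/2$. The least $s\ge2r+2$ at which the bootstrap can reach bias $\varepsilon$ is $\Theta(r\log(1/\varepsilon))$, with or without reweighting. Linear aggregation reaches it with $s=O(r)$.*

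In [1] the bias is brought below the noise level $s^{-1/2}$ when $r\asymp s^\alpha$ with $\alpha<1$. Our bounds locate the end of this range. The bootstrap succeeds for $r\le cs/\log s$ and fails for $r\ge Cs/\log s$. Aggregation succeeds for all $r\le cs$.

## 5 Conclusions and Open Questions

The iterative bootstrap has an optimal depth and a bias floor that linear aggregation does not share. Our results concern worst-case bias, and the hard instance may depend on $m$. We do not bound the variance, which the growing weights of both methods can inflate.

Three questions remain. For $r\ll\sqrt s$ we have no upper bound matching Theorem 3.2. We do not know whether the exponent in Theorem 3.3 holds throughout $\sqrt s\ll r\ll s$. Finally, the row-resampling bootstrap is a different chain and is not covered here.

## A Organization of the appendices

Appendix B collects moment bounds. Appendix C proves the upper bounds in Theorems 3.1 and 4.1. Appendix D proves the lower bounds in Theorems 3.1 and 3.2. Appendix E proves Theorem 3.3.

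## B Moments of the Bootstrap Chain

If $W$ is the sample second-moment matrix of $s\ge r$ draws from $\mathcal N(0,\Sigma)$ and $v\neq0$ is fixed, then [15, Section 3.2]
$$\frac{v^\top Wv}{v^\top\Sigma v}\sim\frac{\chi^2_s}{s},\qquad \frac{v^\top\Sigma^{-1}v}{v^\top W^{-1}v}\sim\frac{\chi^2_{s-r+1}}{s}. \tag{2}$$

**Lemma B.1.** *Let $j\ge1$ and let $q\ge r$ be an integer.*

*(a) If $jq\le s$, then $\mathbb E\|W_j\|^q\le C^q$.*

*(b) If $64jq\le s$, then $\mathbb E\|W_j-I\|^q\le(Cjq/s)^{q/2}$.*

*(c) If $s\ge\max(2r,16)$, then $\mathbb E\|W_j^{-1}\|^2\le C^j$.*

*Proof.* A $1/4$-net of the unit sphere with at most $9^r$ points gives $\|M\|\le2\max_v|v^\top Mv|$ for symmetric $M$. Since $q\ge r$, it suffices to prove (a) and (b) for one quadratic form $e^L=v^\top W_jv$. By (2), this is a product of $j$ independent copies of $X=\chi_s^2/s$.

Part (a) follows from $\mathbb EX^q=\prod_{i<q}(1+2i/s)\le e^{q^2/s}$.

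For (b), the function $\lambda\mapsto\log\mathbb EX^\lambda$ vanishes at $0$ and $1$, and its second derivative lies in $[0,C/s]$ for $|\lambda|\le s/4$. So it is at most $C\lambda^2/s$ for $1\le|\lambda|\le s/4$. With $\lambda=\sqrt{qs/j}\in[q,s/8]$,
$$\mathbb E|e^L-1|^q\le\mathbb E|L|^qe^{q|L|}\le(q/\lambda)^q\,\mathbb Ee^{2\lambda|L|}\le2(jq/s)^{q/2}e^{Cq}.$$

For (c), take $q'=\lfloor s/8\rfloor$. The net and (2) give $\mathbb E\|W_1^{-1}\|^{q'}\le 9^r8^{q'}\le C^{q'}$, which settles $j=1$. In general $W_j$ has the law of $W_{j-1}^{1/2}WW_{j-1}^{1/2}$, with $W$ an independent copy of $W_1$, and the norm is submultiplicative. ∎

## C Proof of the Upper Bounds in Theorems 3.1 and 4.1

For either method, let $\mathcal L$ map a function $f$ of $W$ to $f(I)-\sum_jC_j\mathbb Ef(W^{(j)})$, where $W^{(j)}$ is the matrix used by the $j$-th solve. The weights sum to one, so $\mathcal L$ annihilates constants.

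Put $q=r+4m$, $K=(I+Z)^{-1}$ and $E=K^{1/2}(W-I)K^{1/2}$. The matrix $D=\mathcal L[(W+Z)^{-1}]$ is diagonal, and
$$(I+Z)^{3/2}D=\mathcal L\big[K^{-1/2}(I+E)^{-1}\big].$$
The two biases are $\|D\|$ and $\|DZ\|$. Their versions for $\sqrt\gamma$ times the Euclidean norm carry another factor $Z^{1/2}$. So it suffices to bound the displayed matrix. We use
$$(I+E)^{-1}=\sum_{l<2m}(-E)^l+E^{2m}(I+E)^{-1}.$$

**The remainder.** We have $I+E=I-K+K^{1/2}WK^{1/2}\succeq\min\{1,\lambda_{\min}(W)\}I$. After multiplication by $K^{-1/2}$, the remainder therefore has norm at most $\|W-I\|^{2m}(1+\|W^{-1}\|)$. By Cauchy–Schwarz and Lemma B.1, it contributes at most $(Cmq/s)^m$ for the bootstrap and $\sum_j|C_j|\,(Cq/s)^m$ for aggregation.

**The polynomial part.** After multiplication by $K^{-1/2}$, its nonconstant part is a signed sum of at most $4^m$ words
$$f(W)=M_0WM_1\cdots WM_l,\qquad l<2m,\quad\|M_i\|\le1 .$$
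For a pairing $\sigma$ of $\{1,\dots,2l\}$, let $W^\sigma$ be the tensor with entries $\prod_{\{a,b\}\in\sigma}W_{i_ai_b}$. Wick's formula for a sample from $\mathcal N(0,\Sigma)$ reads
$$\mathbb EW^\sigma=\sum_\tau s^{-d(\sigma,\tau)}\Sigma^\tau,$$
where $d(\sigma,\tau)$ is $l$ minus the number of cycles of $\sigma\cup\tau$. This exponent vanishes only for $\sigma=\tau$. The matrix $(s^{-d(\sigma,\tau)})$ thus equals $I+N$ with $N$ entrywise nonnegative.

With $\sigma_0=\{\{1,2\},\{3,4\},\dots\}$, iterating along the chain gives
$$\mathbb Ef(W_j)=\sum_\tau[(I+N)^j]_{\sigma_0\tau}\,M_\tau .$$
Here $M_\tau$ is a product of some of the $M_i$ or their transposes, multiplied by some number $L(\tau)$ of traces of such products. Hence $\|M_\tau\|\le r^{L(\tau)}$, and $M_\tau=r^{L(\tau)}I$ when all $M_i=I$.

For the bootstrap, put $J=\lfloor s/q\rfloor\ge m$. Entrywise, $\binom JmN^m\le(I+N)^J$. By Lemma B.1(a),
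$$\|\mathcal Lf\|\le\sum_\tau(N^m)_{\sigma_0\tau}\,r^{L(\tau)}\le\binom Jm^{-1}\|\mathbb EW_J^l\|\le(Cmq/s)^m .$$

For aggregation, all terms with $d(\sigma_0,\tau)<m$ cancel. Thus
$$\|\mathcal Lf\|\le\sum_j|C_j|\,(2q/s)^m\sum_\tau q^{-d(\sigma_0,\tau)}r^{L(\tau)} .$$
The last sum is $\|\mathbb EW^l\|$ for a sample of size $q$. It is at most $C^l$ by Lemma B.1(a).

Summing over words proves both bounds. Finally, for equally spaced sizes with spacing $h=\lfloor s/(2m)\rfloor\ge s/(4m)$,
$$\sum_j|C_j|\le\sum_j\frac{(s/h)^{m-1}}{(j-1)!\,(m-j)!}\le\frac{(8m)^{m-1}}{(m-1)!}\le(8e)^m .\qquad∎$$

## D Proof of the Lower Bounds in Theorems 3.1 and 3.2

Let $\beta=0$ for the classic sketch and $\beta=1$ for the Hessian sketch. Put $\nu=s-r+1-2\beta\ge s/2$ and
$$\varphi(t)=\mathbb E\big(\chi^2_{s-r+1}/s\big)^{it-\beta}=\Big(\frac s\nu\Big)^\beta\Big(\frac2s\Big)^{it}\frac{\Gamma(\nu/2+it)}{\Gamma(\nu/2)} .$$

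**Lemma D.1.** *For every compactly supported Lipschitz function $\psi:\mathbb R\to\mathbb C$,*
$$\Big|\int P(\varphi(t))\,\psi(t)\,dt\Big|\le C\operatorname{Bias}(\hat x_P)\,\big\|e^{\pi|t|}(|\psi|+|\psi'|)\big\|_{L_2}.$$

*Proof.* In (1), take $Z=\operatorname{diag}(\epsilon,\dots,\epsilon,e^u)$ and let $\epsilon\to0$. The last diagonal entry of $(W_j+Z)^{-1}$ is at most $e^{-u}$. It tends to $1/(\xi_j+e^u)$, where $\xi_j=1/(W_j^{-1})_{rr}$. By dominated convergence, the function
$$f(u)=\sum_jP_j\,\mathbb E\big[\xi_j^{-\beta}\,p(u-\log\xi_j)\big]$$
satisfies $\sup|f|\le\operatorname{Bias}(\hat x_P)$. By (2), $\xi_j$ is a product of $j$ independent copies of $\chi^2_{s-r+1}/s$, so $\mathbb E\xi_j^{it-\beta}=\varphi(t)^j$.

Put $k(u)=\int\psi(t)\sinh(\pi t)e^{itu}dt$. By Cauchy–Schwarz and Plancherel, $\|k\|_{L_1}$ is at most $C$ times the norm in the statement. Moreover,
$$\int k(u)\,p(u-v)\,du=-i\pi\int\psi(t)e^{itv}dt .$$
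Indeed, both sides vanish as $v\to-\infty$, and their derivatives agree because $\int p'(u)e^{itu}du=-\pi t/\sinh(\pi t)$. Fubini's theorem now gives $\int kf=-i\pi\int P(\varphi)\psi$. ∎

Next we describe the curve $\varphi$. Binet's formula gives $|\Gamma'(z)/\Gamma(z)-\log z+1/(2z)|\le1/(12(\operatorname{Re}z)^2)$ for $\operatorname{Re}z>0$. Hence
$$(\log\varphi)'(t)=i\Big[\log\frac{\nu+2it}{s}-\frac1{\nu+2it}+O(s^{-2})\Big]. \tag{3}$$
Put $\ell=\log(s/\nu)+1/\nu$. Then $r/s\le\ell\le Cr/s$ and $0\le\log\varphi(0)\le\ell$. Expanding and integrating (3),
$$\log\varphi(t)=\log\varphi(0)-i\ell t-t^2/\nu+O\big((|t|+|t|^3)/s^2\big). \tag{4}$$
Also $|\varphi|\le2$, and the trigamma series gives $|(\log\varphi)''|\le C$.

**Lemma D.2.** *The least $t_0>0$ with $|\operatorname{Im}\log\varphi(t_0)|=\pi$ satisfies $t_0\le C\min\{s/r,\,s^{2/3}\}$.*

*Proof.* Suppose $r\ge C_1s^{1/3}$ with $C_1$ large. At $t=4/\ell$ the error in (4) is below $1/2$, so $t_0\le4s/r$.

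Otherwise, use the consequence of (3) that
$$(\operatorname{Im}\log\varphi)'(t)\ge\tfrac12\log(1+4t^2/\nu^2)-\ell-Cs^{-2}.$$
At $t=C_2s^{2/3}\le s$ the phase is then at least $cC_2^3-CC_1C_2$, which exceeds $\pi$ for large $C_2$. This leaves finitely many pairs $(r,s)$. For each of them $t_0<\infty$, since the phase tends to infinity. ∎

In particular, (3) gives $|\varphi'/\varphi|\le C$ on $[-t_0-1,t_0+1]$.

*Proof of Theorem 3.2.* Since $\varphi(-t)=\overline{\varphi(t)}$, the restriction of $\varphi$ to $[-t_0,t_0]$ is a closed curve with winding number $\pm1$ about zero. For an entire function $H$ with $H(0)=1$, set
$$\psi=\mathbf 1_{[-t_0,t_0]}\,\frac{\varphi'}{\varphi}\Big(1-\frac{\varphi}{\varphi(t_0)}\Big)H(\varphi).$$
This function vanishes at $\pm t_0$, so it is Lipschitz. Cauchy's formula gives $\int P(\varphi)\psi=\pm2\pi i$, whatever $P$ is. For $H=1$ we have $|\psi|+|\psi'|\le Ce^{Ct_0}$, and Lemmas D.1 and D.2 give the first claim.

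Now let $\sqrt s\ll r\ll s$. By (4), $t_0\sim\pi s/r$ and $\varphi(t)=e^{-i\pi t/t_0}+o(1)$ uniformly on $[-t_0,t_0]$. The continuous periodic function $\pi/2-|\theta|$ has mean zero on $[-\pi,\pi]$. So for each $\epsilon>0$ there is a polynomial $h$ with $h(0)=0$ and $\operatorname{Re}h(e^{i\theta})\le\pi/2-|\theta|+\epsilon$.

Take $H=e^{t_0h}$. The norm in Lemma D.1 is then at most $\exp((\pi/2+\epsilon+o(1))t_0)$, which gives the second claim. ∎

*Proof of the lower bounds in Theorem 3.1.* Apply Lemma D.1 with $\psi=\chi/(1-\varphi)^m$, where $\chi$ is a tent function of integral one. The left side equals one.

For (i), support $\chi$ on $[m+1,m+3]$. There $t\ge2$, so $\log\varphi(0)\le\ell t/2$. By (4), $|\log\varphi|$ is comparable to $m(r+m)/s$. This is small, so $|1-\varphi|$ is comparable to it too. By (3), $|\varphi'|\le C(r+m)/s$, and so $m|\varphi'|/|1-\varphi|\le C$. Thus
$$1\le CB_m\,e^{\pi m}\big(c\,m(r+m)/s\big)^{-m}.$$

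For (ii), support $\chi$ on an interval of small absolute length around $t_0$, on which $|\log\varphi(t)-\log\varphi(t_0)|\le1/2$. Since $\varphi(t_0)<0$, we have $|1-\varphi|\ge1+|\varphi(t_0)|/2$ there. Hence
$$B_m\ge c\,m^{-1}e^{-\pi t_0}\big(1+|\varphi(t_0)|/2\big)^m,$$
which proves exponential divergence. If $r\ge\sqrt s$, then $t_0\le Cs/r\le C\sqrt s$, and (4) gives $|\varphi(t_0)|\ge c$. This proves the last claim. ∎

## E Proof of Theorem 3.3

### E.1 The proportional limit

We need the limit in [13] in a form that is uniform in $Z$. Write $X\simeq Y$ if $(1-o(1))Y\preceq X\preceq(1+o(1))Y$.

**Lemma E.1.** *Fix $j\ge1$ and let $r/s\to\rho\in(0,1/2)$. For $Z\succ0$, let $\omega\in[1/2,1]$ be the unique solution of*
$$\omega+\tfrac1s\operatorname{tr}\big[\omega^j(\omega^jI+Z)^{-1}\big]=1 .$$
*Then, uniformly in $Z$,*
$$\mathbb E(W_j+Z)^{-1}\simeq(\omega^jI+Z)^{-1},\qquad\tfrac1s\operatorname{tr}\big[W_j(W_j+Z)^{-1}\big]=1-\omega+o_P(1).$$

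*Proof.* Let $j=1$. Write $W_1=\frac1s\sum_ig_ig_i^\top$ and $Q=(W_1+Z)^{-1}$, and let $Q_-$ be $Q$ with $g=g_1$ omitted. Lemma B.1(c) bounds the second moments of the norms of these resolvents, with up to two rows omitted, uniformly in $Z$.

Omitting a row changes $\operatorname{tr}Q$ by at most $\|Q_-\|$ and $\operatorname{tr}(W_1Q)=r-\operatorname{tr}(ZQ)$ by at most one. The Efron–Stein inequality and the variance formula for Gaussian quadratic forms then show that $\frac1s\operatorname{tr}(W_1Q)$ and $\frac1sg^\top Q_-g$ have variance $O(1/s)$. Also $\|\mathbb EQ-\mathbb EQ_-\|=O(1/s)$.

Put $\omega_0=(1+\frac1s\mathbb E\operatorname{tr}Q_-)^{-1}$. Sherman–Morrison and Cauchy–Schwarz give, in operator norm,
$$I-Z\,\mathbb EQ=\mathbb E[W_1Q]=\mathbb E\frac{gg^\top Q_-}{1+g^\top Q_-g/s}=\omega_0\,\mathbb EQ+O(s^{-1/2}).$$
Since $\mathbb EQ$ commutes with $Z$, this yields $\mathbb EQ\simeq(\omega_0I+Z)^{-1}$. Taking traces shows that $\frac1s\mathbb E\operatorname{tr}(W_1Q)=1-\omega_0+o(1)$ and that $\omega_0$ solves the defining equation up to $o(1)$. Its left side has slope at least one, so $\omega_0=\omega+o(1)$.

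For $j>1$, put $\delta(x)=\frac1s\operatorname{tr}[xW_{j-1}(xW_{j-1}+Z)^{-1}]$, and let $\hat\omega+\delta(\hat\omega)=1$. Apply the case $j=1$ conditionally, with $W_{j-1}^{-1/2}ZW_{j-1}^{-1/2}$ in place of $Z$. It gives
$$\mathbb E[(W_j+Z)^{-1}\mid W_{j-1}]\simeq(\hat\omega W_{j-1}+Z)^{-1},$$
and the trace in the statement equals $1-\hat\omega+o_P(1)$.

The equation for $(j-1,Z/\omega)$ has the same solution $\omega$. By induction, $\delta(\omega)=1-\omega+o_P(1)$ and $\mathbb E(\omega W_{j-1}+Z)^{-1}\simeq(\omega^jI+Z)^{-1}$. Since $\delta$ is increasing, $\hat\omega=\omega+o_P(1)$. Replacing $\hat\omega$ by $\omega$ changes the resolvent by at most $C|\hat\omega-\omega|(1+\|W_{j-1}^{-1}\|)(I+Z)^{-1}$ in the Loewner order. The scalar factor has mean $o(1)$ by Lemma B.1(c). ∎

Write $Z=\operatorname{diag}(e^{a_i})$ and set
$$h(y)=\frac1r\sum_ip(y+a_i),\qquad\lambda_\rho(u)=-\frac{\log(1-\rho u)}{\rho},\qquad\lambda_0(u)=u .$$
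For $z\ge0$, let $y(z)$ be the real solution of
$$y=z\,\lambda_\rho(h(y)). \tag{5}$$
Then $-j\log\omega=y(j\rho)+o(1)$. Lemma E.1 gives $\mathbb EF(W_j)_{ii}=g_i(j\rho)+o(1)$ uniformly in $Z$, where
$$g_i(z)=e^{\beta y(z)}p(y(z)+a_i).$$
By (1), it remains to estimate $\Delta^mg_i$, the $m$-th forward difference at zero with step $\rho$.

For $g$ holomorphic near $[0,m\rho]$, the residue theorem gives
$$\Delta^mg=\frac1{2\pi i}\oint g(z)\,\Pi(z)\,dz,\qquad\Pi(z)=\frac{m!\,\rho^m}{\prod_{j=0}^m(z-j\rho)}. \tag{6}$$
Write $\Psi=\Psi_\mu$ and $\Phi=\Phi(\mu)$. As $\rho\to0$, locally uniformly off $[0,\mu]$,
$$\rho\log|\Pi|\to\Psi,\qquad\rho\,\Pi'/\Pi\to-\log\frac z{z-\mu}\ne0 . \tag{7}$$

### E.2 The upper bound

For $0<\eta<\pi$, the function $p$ maps the line $\operatorname{Im}v=\eta$ onto a circular arc. This arc is the part below the real axis of the circle with center $\frac12+\frac i2\cot\eta$ and radius $1/(2\sin\eta)$. For $z=|z|e^{i\theta}$,
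$$\max_{w\in\text{circle}}\operatorname{Im}(zw)=\frac{|z|\cos^2\frac{\eta-\theta}2}{\sin\eta}. \tag{8}$$

Let $z\in\Omega$, and assume by symmetry that $0\le\theta\le\pi$. By the definition of $\Omega$, some $\eta$ makes (8) smaller than $\eta$. The circle passes through $1$, so this shows in passing that $\Omega\subset\{|\operatorname{Im}z|<\pi\}$.

Averaging over $i$ gives $\operatorname{Im}(y-zh(y))>0$ on the line $\operatorname{Im}y=\eta$. The opposite sign holds on $\operatorname{Im}y=-\eta$, because $\cos^2\frac{\eta+\theta}2\le\cos^2\frac{\eta-\theta}2$.

Between these lines $h$ is bounded independently of $Z$, so $\lambda_\rho(h)=h+O(\rho)$. The signs therefore persist for small $\rho$ and nearby $z$. The argument principle on a long rectangle shows that (5) has exactly one root in the strip, and that it is simple. The strips are nested, so the root does not depend on $\eta$. For $z\ge0$ it is the real root.

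Thus on each compact subset of $\Omega$, the functions $g_i$ are holomorphic and bounded uniformly in $r$, $Z$ and small $\rho$.

For $\epsilon>0$, the set $[0,\mu]\cup\{\Psi\ge\Phi+\epsilon\}$ is a compact subset of $\Omega$. Applying (6) to a cycle in $\Omega$ that surrounds it gives $\rho\log|\Delta^mg_i|\le\Phi+\epsilon+o(1)$, uniformly in $Z$.

### E.3 The lower bound

**The extremal points.** Off $[0,\mu]$, the function $\Psi$ is harmonic, has nonzero gradient and tends to $-\infty$ at infinity. Its maximizers over $\mathbb C\setminus\Omega$ therefore lie on $\partial\Omega$. None is real, since $i\pi\notin\Omega$ is closer to every point of $[0,\mu]$ than any $z\le-4$ is. As $R$ is continuous on $(0,\pi)$, a maximizer in the upper half-plane has the form $z_1=R(\theta)e^{i\theta}$.

Let $\eta_1\in(0,\pi)$ attain the supremum defining $R(\theta)$. The logarithmic derivative of that ratio is $1/\eta+\cot\eta+\tan\frac{\eta-\theta}2$, which is positive for $\eta\le\pi-\theta$. Hence $\eta_1>\pi-\theta$.

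For $\eta$ near $\eta_1$, the unique maximizer in (8) has imaginary part $(\cos\eta+\cos\theta)/(2\sin\eta)<0$, so it lies on the arc. Consequently $\operatorname{Im}(v-z_1p(v))$ has a unique minimizer on the line $\operatorname{Im}v=\eta$, and it depends smoothly on $\eta$. By the definition of $R$, the minimum is at most zero, with equality at $\eta_1$. The minimizer $v_1$ at height $\eta_1$ is therefore a critical point:
$$z_1p'(v_1)=1,\qquad a_1:=v_1-z_1p(v_1)\in\mathbb R .$$
Since $p'=-p(1-p)$, we have $a_1=v_1+1+e^{-v_1}$. Separating real and imaginary parts gives
$$e^{-\operatorname{Re}v_1}=\frac{\eta_1}{\sin\eta_1},\qquad a_1=1+\eta_1\cot\eta_1-\log\frac{\eta_1}{\sin\eta_1}.$$
The last expression is strictly decreasing in $\eta_1$. So $a_1$ determines $\eta_1$, $v_1$ and $z_1$.

**The singularities.** Fix one such maximizer, with data $(z_*,\eta_*,v_*,a_*)$. Let $A$ have orthonormal columns and let $\gamma=e^a$. With $v=y+a$, equation (5) becomes
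$$z=\frac{v-a}{\lambda_\rho(p(v))}. \tag{9}$$
The two sketches give $p(v)$ and $e^{-a}(1-p(v))$, so it suffices to treat $g=p(v)$.

First take $(\rho,a)=(0,a_*)$. The compact set $\mathcal K=[0,\mu]\cup\{\Psi\ge\Phi\}$ leaves $\Omega$ only at the maximizers. Near each maximizer, $\Omega$ is the connected region under a polar graph, so we can identify our root by approaching radially.

At a maximizer $z_1\ne z_*$ in the upper half-plane, $a_1\ne a_*$. So $v-a_*-z_1p(v)$ has no zero on the lines $\operatorname{Im}v=\pm\eta_1$. By Rouché's theorem, our root continues as a simple root to a neighborhood of $z_1$.

At $z_*$, the function $f(v)=v-a_*-z_*p(v)$ has a double zero at $v_*$. We have $\operatorname{Im}f''(v_*)>0$, because the maximum in (8) is nondegenerate. For $z=(1-\epsilon)z_*$ this zero splits into two, on asymptotically opposite sides of $v_*$, with
$$(v-v_*)^2\sim-2\epsilon\,z_*p(v_*)/f''(v_*).$$
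Both $z_*p(v_*)$ and $f''(v_*)$ lie in the upper half-plane, so the right side is not a positive number. One of the two zeros therefore lies below the line $\operatorname{Im}v=\eta_*$, and it is our root.

Now let $(\rho,a)$ be near $(0,a_*)$. The map (9) has a nondegenerate critical point near $v_*$. Its critical value $z_{\rho,a}$ is analytic in the parameters, and $\partial_az_{\rho,a}=-1/p(v_*)$ at $(0,a_*)$. On a fixed disc around $z_*$, cut along a slit from $z_{\rho,a}$,
$$g(z)=H_0(z)+H_1(z)\sqrt{z-z_{\rho,a}} .$$
Here $H_0$ and $H_1$ are analytic in $(z,\rho,a)$, and $H_1\ne0$ because $p'(v_*)\ne0$. Direct the slit along the steepest descent of $\Psi$ at $z_*$. By the implicit function theorem, $g$ is holomorphic and uniformly bounded on a fixed neighborhood of $\mathcal K$, minus this slit and its conjugate.

**The asymptotics.** Push the contour in (6) just outside $\mathcal K$, wrapping it around the two slits. The outer part contributes $O(e^{(\Phi-\epsilon)/\rho})$ for some $\epsilon>0$. On each slit, rescale the distance from the branch point by $\rho$, and use (7) with dominated convergence. This gives a constant $\kappa\ne0$ such that, as $(\rho,a)\to(0,a_*)$,
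$$\Delta^mg=\rho^{3/2}\operatorname{Re}\big[(\kappa+o(1))\,\Pi(z_{\rho,a})\big].$$

It remains to avoid cancellation in the real part. For $a=a_*+\rho x$ with $x$ bounded, (7) gives
$$\Pi(z_{\rho,a})=\Pi(z_{\rho,a_*})\,(e^{\zeta x}+o(1)),\qquad\zeta=\frac1{p(v_*)}\log\frac{z_*}{z_*-\mu}\ne0 .$$
The real part of $\zeta$ is the derivative of $\Psi(z_{0,a})$ at $a_*$. It must vanish. Otherwise a small real change of $a$ at $\rho=0$ would move the branch point into $\{\Psi>\Phi\}\subset\Omega$, where $g$ is holomorphic by Section E.2.

So $\zeta$ is purely imaginary. For each $\rho$ we can choose $x\in[0,2\pi/|\zeta|]$ that makes $\kappa\,\Pi(z_{\rho,a_*})e^{\zeta x}$ real. With this choice, $\gamma\to e^{a_*}$ and $\rho\log|\Delta^mg|\to\Psi(z_*)=\Phi$. This proves the first two assertions.

### E.4 Minimizing over the depth

The function $\Phi$ is continuous. Since $0\in\Omega$, we have $\Phi(\mu)=\mu\log\mu+O(\mu)$ as $\mu\to0$. Since $\mu/2+i\pi\notin\Omega$, we have $\Phi(\mu)\ge(\log2-o(1))\mu$ as $\mu\to\infty$. So $\Phi$ attains a negative minimum.

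By Theorem 3.1, there are $0<\mu_1<\mu_2$ such that, for small $\rho$ and large $s$, every $m$ with $\rho m\notin[\mu_1,\mu_2]$ has $\rho\log B_m>\frac12\min\Phi$. For fixed $\rho$, only finitely many depths remain, so Lemma E.1 applies to all of them at once. The first assertion holds along every sequence with $\rho m$ convergent, hence uniformly for $\rho m\in[\mu_1,\mu_2]$. The last assertion follows. ∎
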